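# Winning Lottery Tickets in Neural Networks via Elementary Rejection Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse subnetwork of a large shallow neural network can be selected by drawing hidden nodes from a distribution defined by the ridgelet transform. This task was first solved by a quantum algorithm, and Isogai, Yamasaki, Sonoda, and Murao later proved that it can be solved classically in polynomial time. Their proof combines a Fourier-analytic isometry theorem, a decomposition of an exponentially large inverse matrix, and a weighted proposal distribution implemented by a quantum-inspired data structure. We give a self-contained proof of their theorem that needs none of these. A counting argument splits the regression into scalar problems. The sampler then proposes a node without looking at the labels and accepts it according to the angle between two vectors. The proof covers every activation function in the original theorem and sharpens the runtime bound. We also show that, for ReLU or at any fixed precision, uniformly random proposals suffice, and the runtime then does not depend on the smoothing parameter.

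## 1 Introduction

Large neural networks are expensive to train, although a small part of a network can often do the work of the whole. The lottery ticket hypothesis [1] asserts that such a part can even be trained on its own. For a network with one hidden layer, the ridgelet transform [2] assigns a coefficient to every possible hidden node. One can therefore look for a small subnetwork by sampling nodes with large coefficients.

Yamasaki, Subramanian, Hayakawa, and Sonoda [3] developed this approach over a finite field. They defined an optimized probability distribution on the hidden nodes and gave a quantum algorithm to sample from it. Its runtime is nearly linear in the data dimension $D$, although the number of nodes is exponential in $D$.

Beginning with Tang's work [4], several quantum learning algorithms have been matched by classical ones up to polynomial overhead; see, e.g., [5]. Isogai, Yamasaki, Sonoda, and Murao [6, Theorem 2] did this for the ridgelet sampler. A subsequent paper [7] treats a different distribution, that of optimized random features, with polynomial dependence on the inverse accuracy. We know of no proof of the ridgelet result other than that in [6]. This work asks how little is needed to prove it.

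### 1.1 Problem

Two obstacles are identified in [6]. The first is that the coefficients solve a ridge regression with exponentially many unknowns. The proof in [6] forms the normal equations and establishes a decomposition of the inverse of their matrix. The decomposition rests on the isometry of the ridgelet transform, which is imported from [3], where it follows from a Fourier slice theorem.

The second obstacle is to turn individual coefficients into samples. For this, [6] stores the reweighted labels in a binary tree with sampling and query access. The tree supplies a proposal distribution, adapted to the labels and the regularization, for rejection sampling.

### 1.2 Main Contributions

Table 1 compares the arguments.

**An elementary proof of the classical sampling theorem.** We prove the theorem of [6] in full, including its polylogarithmic dependence on the field size $P$ (Theorem 2). The proof, in Appendices A–C, counts the solutions of two linear equations, minimizes a quadratic in one variable, and applies the Cauchy–Schwarz inequality. It invokes no result from the literature.

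**A sampler with uniform proposals.** Rejection sampling from the uniform distribution is set aside as inefficient in [6, Section 1.1]. We show that it is efficient for every activation function when $P$ is fixed, and for ReLU however large $P$ is (Theorem 3). In these cases no proposal needs to be designed, and the factor $\gamma/\Delta$ disappears from the runtime.

**Table 1.** Comparison of the proofs. The notation is defined in Section 2, and $\rho\le1$. One may always take $\kappa=P$, and $\kappa=10$ for ReLU.

| | Previous classical [6] | Theorem 2 | Theorem 3 |
|---|---|---|---|
| Orthogonality | Fourier analysis in [3] | Counting | Counting |
| Regression | Inverse decomposition | Scalar quadratic | Scalar quadratic |
| Data structure | Sampling tree | Array | Array |
| Proposal depends on | Inputs, labels, $\lambda$, $g$ | Inputs, $g$ | Nothing |
| Bound on expected rounds | $K(1+\gamma/\Delta)$ | $K(1+\rho\gamma/\Delta)$ | $\kappa K$ |

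**Implications.** The sampling task does not require quantum-inspired access to the data. The labels and the regularization parameter are needed only to decide whether to keep a proposed node.

## 2 Settings

This section recalls the setting of [3, 6]. All inner products and norms are Euclidean.

### 2.1 Discrete Ridgelet Transform

Let $P$ be a prime and $\mathbb Z_P$ the field with $P$ elements. The activation function $g:\mathbb Z_P\to\mathbb R$ satisfies

$$
\sum_t g(t)=0,\qquad \sum_t g(t)^2=1. \tag{1}
$$

A hidden node is a pair $z=(a,b)\in\mathbb Z_P^D\times\mathbb Z_P$. Each input $x\in\mathbb Z_P^D$ defines a vector indexed by the nodes,

$$
v_x(a,b):=P^{-D/2}g(a^\top x-b).
$$

The network with real output weights $w$ is $\mathcal S[w](x):=\langle w,v_x\rangle$. As in [6], the ridgelet function is $g$ itself, so the discrete ridgelet transform of $f$ is $\sum_x f(x)v_x$.

### 2.2 Regularized Ridgelet Estimator and Optimized Distribution

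**Data and objective.** The dataset consists of $M$ pairs $(x_m,f(x_m))\in\mathbb Z_P^D\times\mathbb R$. Let $\mathcal X$ be the set of distinct inputs, and let $p_x$ be the fraction of examples with input $x$. Put

$$
K:=|\mathcal X|\le M,\qquad \rho:=K/P^D\le1.
$$

For $\lambda>0$, let $w_\lambda^*$ be the minimizer of

$$
\tilde J(w):=\sum_{x\in\mathcal X}p_x\bigl(f(x)-\langle w,v_x\rangle\bigr)^2+\lambda P^{-D}\|w\|^2 .
$$

Write $s(z):=P^{-D}w_\lambda^*(z)^2$ and $\gamma:=\sum_z s(z)$. As in [6], we assume $\gamma>0$.

**Definition 1** (Optimized probability distribution [3]). For a smoothing parameter $\Delta>0$, let $p^*_{\lambda,\Delta}$ be the probability distribution on nodes with

$$
p^*_{\lambda,\Delta}(z)\propto\frac{s(z)}{s(z)+\Delta}.
$$

**Computational model.** We count operations as in [6]. Arithmetic operations and uniform random draws have unit cost. Let $\tau$ bound the time to evaluate $g$ and the time to draw $t\in\mathbb Z_P$ with probability $g(t)^2$. The standing assumption of [6, Appendix A.4] is $\tau=O(\operatorname{polylog}P)$, and $\tilde O$ suppresses polylogarithmic factors, including this one.

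## 3 Sampling from Optimized Probability Distribution

We state the general theorem, describe the two ideas in its proof, and then turn to uniform proposals.

### 3.1 Classical sampling algorithm for arbitrary activation functions

**Theorem 2** (Classical sampler for the optimized distribution). *Let a dataset and $\lambda,\Delta>0$ be given with $\gamma>0$, and let $\delta\in(0,1)$. The output of Algorithm 1 is within total variation distance $\delta$ of $p^*_{\lambda,\Delta}$. After preprocessing in time $O(DM\log(2M))$, the algorithm performs at most*

$$
I=\left\lceil K\left(1+\frac{\rho\gamma}{\Delta}\right)\ln\frac1\delta\right\rceil \tag{2}
$$

*rounds, each in time $O(K(D+\tau))$. In particular, its runtime is*

$$
O(D\log(1/\delta))\times\tilde O(M^2\gamma/\Delta). \tag{3}
$$

The bound (3) is that of [6, Theorem 2]. In both papers the factors $\gamma/\Delta$ and $\log(1/\delta)$ must be read as at least one, since a runtime cannot tend to zero. The explicit count proved in [6] is (2) with $\rho$ replaced by $1$, and our rounds cost no more than theirs. Theorem 2 therefore implies their bound for all parameter values. Appendix C contains the algorithm and the proof.

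### 3.2 Main Idea of Classical Sampling Algorithm

**One scalar problem for each input.** For a uniformly random node, the values $a^\top x-b$ at two distinct inputs are independent and uniform. This is the pairwise independence familiar from universal hashing [8]. Together with (1), it makes the vectors $v_x$ orthonormal. The orthogonal splitting used for representer theorems [9] then separates $\tilde J$ into $K$ scalar quadratics.

To express the result, define two vectors in $\mathbb R^{\mathcal X}$ by

$$
c_x:=\frac{p_xf(x)}{P^Dp_x+\lambda},\qquad u_x(a,b):=g(a^\top x-b). \tag{4}
$$

Thus $c$ lists the rescaled labels, and $u(z)$ lists the responses of node $z$ to the inputs. We obtain $s(z)=\langle c,u(z)\rangle^2$. This formula is derived by matrix inversion in [6], and a continuous counterpart appears in [10].

**Acceptance by an angle.** The formula factors as

$$
s(z)=\|c\|^2\cdot\|u(z)\|^2\cdot\cos^2\angle(c,u(z)).
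$$

The first factor is constant. The second is a sum of $K$ terms of equal total mass, so we can sample from it by choosing an input uniformly. The third is already a probability, and we use it as an acceptance test. Multiplying it by $\Delta/(\Delta+s(z))$ accounts for the smoothing.

The equal-weight mixture with a squared-cosine test is the form of Tang's rejection sampler [4] given by Gilyén, Lloyd, and Tang [5, Lemma 12]. From [6] we retain the overall use of rejection sampling, the smoothing factor, and the way a node is drawn once an input has been chosen. The gain $\rho$ comes from the bound $\|u(z)\|^2\le K$, which would also sharpen the analysis of the algorithm in [6].

### 3.3 Sampling algorithm with uniform proposals

Unless $g$ has a sharp peak, a constant upper bound on $\|u(z)\|^2$ is good enough.

**Theorem 3** (Sampler with uniform proposals). *In the setting of Theorem 2, let $\kappa$ be a given number with $Pg(t)^2\le\kappa$ for all $t$. Rejection sampling with uniformly random nodes achieves total variation distance at most $\delta$ from $p^*_{\lambda,\Delta}$ in at most*

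$$
\lceil\kappa K\ln(1/\delta)\rceil
$$

*rounds, with the same preprocessing and cost per round. One may take $\kappa=P$ for every $g$. For the discrete ReLU of [6, Appendix E], one may take $\kappa=10$ for every odd prime $P$.*

The reason is that $s$ never exceeds $\kappa K$ times its average. This is a ridgelet version of the estimate for sparse vectors behind the discrete uncertainty principle [11]. Appendix D gives the proof, which is not needed for Theorem 2.

## 4 Conclusion and Discussion

The classical sampling theorem of [6] follows from pairwise independence and a squared-cosine acceptance test. For ReLU or fixed $P$, uniform proposals are enough, whatever the smoothing parameter. This is consistent with the weaker performance of uniform sampling in the experiments of [6], where the uniform nodes undergo no acceptance test. Both of our bounds remain quadratic in $M$, and it would be useful to know whether an equally short argument gives a nearly linear bound.

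## Appendix A. Preliminaries

We recall how rejection sampling [12] is truncated. Let $p$ be a probability distribution and $\alpha>0$. Suppose that one round returns each $z$ with probability $\alpha p(z)$ and otherwise rejects. Run at most $I$ independent rounds, stop at the first acceptance, and return a fixed point if all of them reject.

All rounds reject with probability $\varepsilon=(1-\alpha)^I\le e^{-\alpha I}$. Conditioned on the complementary event, the output has law $p$. Its total variation distance from $p$ is therefore at most $\varepsilon$, which is at most $\delta$ whenever

$$
I\ge\alpha^{-1}\ln(1/\delta). \tag{5}
$$

## Appendix B. Key technical lemma

**Lemma 4** (Coefficients as inner products). *With $c$ and $u$ as in (4),*

$$
s(z)=\langle c,u(z)\rangle^2,\qquad \gamma=P^D\|c\|^2 .
$$

*Proof.* Summing over $b$ first, (1) gives $\|v_x\|=1$. For $x\ne x'$, the linear map

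$$
(a,b)\mapsto(a^\top x-b,\ a^\top x'-b)
$$

is onto $\mathbb Z_P^2$: choose $a$ to set the difference $a^\top(x-x')$, and then choose $b$. Every fiber thus has $P^{D-1}$ elements, so $\langle v_x,v_{x'}\rangle=P^{-1}\bigl(\sum_tg(t)\bigr)^2=0$.

Write $w=\sum_{x\in\mathcal X}\theta_xv_x+w_\perp$, with $w_\perp$ orthogonal to these $v_x$. Then

$$
\tilde J(w)=\sum_{x\in\mathcal X}\Bigl[p_x\bigl(f(x)-\theta_x\bigr)^2+\lambda P^{-D}\theta_x^2\Bigr]+\lambda P^{-D}\|w_\perp\|^2 .
$$

Minimizing each term gives $w_\perp=0$ and $\theta_x=p_xf(x)/(p_x+\lambda P^{-D})=P^Dc_x$. Hence $w_\lambda^*(z)=P^{D/2}\langle c,u(z)\rangle$ and $\|w_\lambda^*\|^2=P^{2D}\|c\|^2$, which give the two identities. ∎

## Appendix C. Proof of Theorem 2

> **Algorithm 1: Sampling by an angle test**
>
> **Input:** the dataset, $\lambda,\Delta>0$, and $\delta\in(0,1)$. **Output:** a hidden node.
>
> 1. Sort the inputs to find $\mathcal X$ and the $p_x$. Compute $c$ by (4), $\gamma=P^D\|c\|^2$, and $I$ by (2).
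> 2. Repeat at most $I$ times:
>    - Independently draw $x\in\mathcal X$ and $a\in\mathbb Z_P^D$ uniformly, and $t$ with probability $g(t)^2$. Set $z=(a,a^\top x-t)$.
>    - Compute $u=u(z)$ and $s=\langle c,u\rangle^2$. Return $z$ with probability $\dfrac{s}{\|c\|^2\|u\|^2}\cdot\dfrac{\Delta}{\Delta+s}$.
> 3. If every round rejects, return $(0,0)$.

*Proof of Theorem 2.* We have $c\ne0$ because $\gamma>0$, and every proposed node has $u\ne0$ because $u_x=g(t)\ne0$. The acceptance probability is thus defined, and it is at most one by Cauchy–Schwarz.

A node $z=(a,b)$ is proposed with probability

$$
\frac1{KP^D}\sum_{x\in\mathcal X}g(a^\top x-b)^2=\frac{\|u(z)\|^2}{KP^D}.
$$

On multiplying by the acceptance probability, the factor $\|u(z)\|^2$ cancels. By Lemma 4, one round therefore returns $z$ with probability

$$
\frac{\Delta}{K\gamma}\cdot\frac{s(z)}{s(z)+\Delta}. \tag{6}
$$

This also holds if $u(z)=0$, since then $s(z)=0$. By Definition 1, (6) equals $\alpha\,p^*_{\lambda,\Delta}(z)$, where $\alpha$ is its sum over $z$.

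Since $|g|\le1$, we have $s(z)\le\|c\|^2\|u(z)\|^2\le K\|c\|^2=\rho\gamma$. Using $\sum_zs(z)=\gamma$, we obtain

$$
\alpha\ge\frac{\Delta}{K\gamma}\cdot\frac{\gamma}{\rho\gamma+\Delta}=\frac1{K(1+\rho\gamma/\Delta)}.
$$

Thus $I$ satisfies (5), which proves the accuracy claim.

Step 1 takes time $O(DM\log(2M))$. Each round is dominated by $K$ inner products of length $D$ and $K+1$ accesses to $g$, so it takes time $O(K(D+\tau))$. Finally, $K\le M$ and $\rho\le1$ give (3). ∎

## Appendix D. Proof of Theorem 3

*Proof.* By Lemma 4 and Cauchy–Schwarz, $s(z)\le\sigma:=\kappa K\|c\|^2/P$ for every node. In each round, draw $z$ uniformly and accept it with probability

$$
\frac{s(z)}{\sigma}\cdot\frac{\sigma+\Delta}{s(z)+\Delta}.
$$

This is proportional to $p^*_{\lambda,\Delta}(z)$, and it lies between $s(z)/\sigma$ and $1$ because $s(z)\le\sigma$. A round therefore accepts with probability

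$$
\alpha\ge\frac{\gamma}{P^{D+1}\sigma}=\frac1{\kappa K}.
$$

Now apply (5). The costs are as in Appendix C.

It remains to check the values of $\kappa$. The choice $\kappa=P$ is valid by (1). The discrete ReLU starts from $g_0(t)=t$ for $0\le t\le(P-1)/2$ and $g_0(t)=0$ otherwise. For uniform $t$, its mean and variance are

$$
\mu=\frac{P^2-1}{8P},\qquad V=\frac{P^2-1}{24}-\mu^2\ge\frac{5(P^2-1)}{192}.
$$

The normalized activation is $g=(g_0-\mu)/\sqrt{PV}$. Since $|g_0(t)-\mu|\le(P-1)/2$, we obtain $Pg(t)^2\le(P-1)^2/(4V)\le48/5<10$. ∎

## Appendix E. Limitations

Our results concern the classical sampling theorem of [6], for discretized networks with one hidden layer and with unit-cost real arithmetic. We do not revisit the improved quantum sampler of that paper, and we report no experiments.

Uniform proposals cannot replace Algorithm 1 for every activation function when $P$ is large. Take $\mathcal X=\{x\}$, $\Delta\ge\gamma$, and $g(t)\propto\mathbf 1\{t=0\}-1/P$, so that $g(0)^2=1-1/P$. Then $p^*_{\lambda,\Delta}(z)\ge s(z)/(2\gamma)$. The nodes with $b=a^\top x$ therefore carry mass at least $(1-1/P)/2$, although they form only a $1/P$ fraction of all nodes. This is why Algorithm 1 draws $t$ with probability $g(t)^2$.
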